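# Recovering a Random Subspace from Θ(log log n) Quantized Sensors in Gaussian Noise

Claude

*Autonomous unpublished manuscript*

***Abstract*—This paper determines, up to a constant factor, how many sensors are needed to learn the column space of a low-rank matrix at nearly the parametric rate from noisy, quantized entries. Each of $m$ sensors reports $n$ values after adding Gaussian noise of known variance and quantizing to a fixed number of levels, possibly two. The rank $r$ is fixed, and the sensor loadings are independent and uniform in a ball. The temporal factors are bounded, nondegenerate, and independent of the loadings, but otherwise arbitrary. A moment-matching estimator is proved to have error $n^{-1/2+o(1)}$ when $80r\log_2\log n\le m=o(\log n)$, even if $\sqrt n$ entries per row are corrupted and a constant fraction is lost at random. This exponent is optimal even without quantization. When $m$ is large but at most $c\log\log n$, no estimator has a polynomial worst-case rate. The error that remains with unlimited data is doubly exponentially small in $m$. The results are statistical, and no fast algorithm is claimed.**

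***Index Terms*—low-rank matrix, quantization, subspace estimation, probit model, incidental parameters, data privacy.**

## I. Introduction

Measurement systems such as synchrophasor networks produce very wide data matrices. The number of channels $m$ is set by the hardware, while the number of samples $n$ keeps growing. Gao, Wang, Wang, and Chow [1] proposed to protect such data by adding noise and quantizing at each sensor. Their privacy argument is that low-rank recovery needs many rows, which the operator has and an eavesdropper does not.

That argument concerns individual entries. The column space is also sensitive. It records the linear relations among the channels, and in power systems it can be used to construct undetectable data attacks [2]. Every new sample carries information about it. This paper asks whether a long observation time can make up for a small number of sensors.

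The difficulty is that every column brings its own unknown factor, and quantization mixes that factor nonlinearly with the noise. This is an incidental parameter problem [3]. Results on quantized matrix recovery [1], [4], [5] lead to errors no smaller than order $\min(m,n)^{-1/2}$. Chen, Li, and Zhang [6] obtained this rate for the factors of exponential-family models, together with a lower bound of order $n^{-1/2}$ in our notation. They asked whether the lower bound can be reached with categorical data when $m\ll n$. The theory of nonlinear factor models in [7] takes $m$ and $n$ to be comparable. For fixed $m$, identification is known to be problematic in logistic item response models [8] and in binary panel models [9].

The closest methods seek moment conditions that are free of the incidental parameters, either exactly [10] or approximately [11]. Orthogonalization to a fixed order $q$ gives valid inference on a common parameter when $n=o(m^q)$ [12]. This still requires $m$ to be a power of $n$.

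This paper shows that, for Gaussian noise and random loadings, order $\log\log n$ sensors are necessary and sufficient for the rate $n^{-1/2+o(1)}$. Gaussian noise is the model used in the experiments of [1]. It lacks the structure of the one-bit logistic model, in which an $r$-dimensional statistic is sufficient for the factor of each column. Our proof uses no sufficient statistic. It combines a Remez inequality [13], an auxiliary polynomial found by counting dimensions as in Siegel's method [14], and the product rule for derivatives.

Section II formulates the problem. Section III presents the recovery guarantee and the lower bound. Section IV treats missing data, and Section V concludes. The proofs are in the Appendix.

## II. Problem Formulation and Motivation

Let $L^*=UV^T\in\mathbb R^{m\times n}$, where $U$ has rows $u_i\in\mathbb R^r$ and $V$ has rows $v_j\in\mathbb R^r$. As in [1], the observations are

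$$Y_{ij}=\mathcal Q(L^*_{ij}+C^*_{ij}+N_{ij}).\tag{1}$$

The quantizer $\mathcal Q$ has $K\ge2$ labels and known finite boundaries $\omega_1<\dots<\omega_{K-1}$. The noise entries are i.i.d. Gaussian with known variance, which we scale to one. The error matrix $C^*$ has at most $s$ nonzero entries per row. It is otherwise arbitrary and may depend on the noise.

The loadings $u_i$ are independent and uniform in the unit ball. Call a probability measure $\mu$ on $\mathbb R^r$ *admissible* if

$$\operatorname{supp}\mu\subset\{|v|\le\alpha\},\qquad \int vv^T\,d\mu\succeq\lambda I,\tag{2}$$

where $0<\lambda\le\alpha^2/(4r+8)$. The matrix $V$ is unknown and is fixed before $U$ is drawn. We call it admissible if the empirical measure of its rows is admissible.

The target is $S^*=\operatorname{col}(U)$. The distance $\operatorname{dist}(S,S')\le1$ is the operator norm of the difference of the orthogonal projections. Constants $c,C,\dots$ may depend on $r,\alpha,\lambda$, and the quantizer, and may change from line to line.

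**(P)** Given $Y$, how large must $m$ be for $S^*$ to be recoverable with error $n^{-1/2+o(1)}$?

If the rows are the channels that an eavesdropper has tapped, (P) asks when quantization stops hiding the relations among them. For an operator, it asks how few channels suffice to learn those relations.

## III. Subspace Recovery from Few Sensors with Erroneous Measurements

Let $\Phi$ be the standard normal distribution function, and put $F(\theta)=\Phi(\theta-\omega_1)$. The bit $z_{ij}=\mathbf 1_{[Y_{ij}>1]}$ has mean $F(L^*_{ij})$ in the absence of errors. For $I\subset[m]$, define

$$\hat M_I=\frac1n\sum_{j=1}^n\prod_{i\in I}z_{ij},\qquad M_I(U',\mu')=\int\prod_{i\in I}F(u_i'\cdot v)\,d\mu'(v).$$

Let $\mathcal S_f$ be the set of pairs $(U',\mu')$ with $|u'_i|\le1$ and $\mu'$ a probability measure on $\{|v|\le\alpha\}$. This set is compact in the weak topology. We estimate $S^*$ by $\hat S=\operatorname{col}(\hat U)$, where

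$$(\hat U,\hat\mu)\in\arg\min_{(U',\mu')\in\mathcal S_f}\ \max_{I\subset[m]}|\hat M_I-M_I(U',\mu')|.\tag{3}$$

### A. Theoretical recovery guarantee

**Theorem 1.** *For every $\epsilon\in(0,1)$ there is $m_0$ such that, for all $m\ge m_0$, all $n$, and every admissible $V$, with probability at least $1-\epsilon$ over $U$ and the noise,*

$$\operatorname{dist}(\hat S,S^*)\le C^m\Big(\frac1{\sqrt n}+\frac sn\Big)^{1-\epsilon}+\exp\big(-2^{m/(80r)}\big).\tag{4}$$

The second term is the price of not knowing $V$. Theorem 1 follows from a stability property of the moments.

**Theorem 2.** *Fix $\epsilon\in(0,1)$, $m\ge m_0(\epsilon)$, and an admissible $\mu$. With probability at least $1-\epsilon/2$ over $U$, every $(U',\mu')\in\mathcal S_f$ satisfies*

$$\operatorname{dist}(\operatorname{col}U',S^*)\le5^m\eta^{1-\epsilon}+\exp\big(-2^{m/(80r)}\big),\tag{5}$$

*where $\eta=\max_I|M_I(U,\mu)-M_I(U',\mu')|$.*

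### B. Optimality of the number of sensors

**Theorem 3.** *Let $\epsilon\in(0,1)$, $s=0$, and $m,n\ge m_0(\epsilon)$. For every estimator $\hat S$ based on all $K$ labels, there is an admissible $V$ such that, with probability at least $1-\epsilon$,*

$$\operatorname{dist}(\hat S,S^*)\ge\max\{\exp(-C^m),\ C^{-m}n^{-1/2}\}.\tag{6}$$

*The second bound also holds for estimators that observe $L^*+N$.*

Substituting in (4) and (6) answers (P).

**Corollary 1.** *Let $m,n\to\infty$.*

1. *If $80r\log_2\log n\le m=o(\log n)$ and $s\le\sqrt n$, then (3) has error at most $n^{-1/2+o(1)}$ with probability tending to one, for each admissible $V$. The exponent cannot be improved.*
2. *If $m\le c\log\log n$, then every estimator has error at least $\exp(-\sqrt{\log n})$ with probability tending to one, for some admissible $V$.*

### C. Idea of the proof

A group of $k$ sensors gives unbiased estimates of $2^k$ products of the functions $F(u_i\cdot v)$. When the loadings coalesce in suitable pairs, these products generate exponentially many Gaussians, which reproduce polynomials of degree $D=2^{\Omega(k)}$. Random loadings are far from this configuration. A Remez inequality for determinants nevertheless shows that they reproduce a polynomial subspace of small codimension.

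We do not know which subspace this is. However, any short list of analytic functions can be moved into it by a common low-degree multiplier. Each such function is then nearly a quotient of two estimable functions.

Now perturb $U$ to $U+\Delta$ while nearly preserving the moments. We show that the resulting variations of these quotients obey the product rule. Applying this rule along the Taylor series of $F$ forces $\Delta v$ to lie near $\operatorname{col}(U)$. Thus $\Delta$ is nearly a change of basis.

## IV. Extension to Missing Data

Suppose each entry arrives independently with a known, fixed probability $p>0$. In (3), take $z_{ij}=1/p$ if the entry arrives with a label above one, and $z_{ij}=0$ otherwise.

**Theorem 4.** *Theorems 1 and 3 and Corollary 1 remain valid, with $C$ also depending on $p$.*

Random losses therefore do not change the order of the required number of sensors.

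## V. Conclusion and Discussions

For fixed rank, random loadings, and temporal factors independent of them, Gaussian noise followed by quantization obstructs subspace recovery only up to order $\log\log n$ sensors. Thus an argument for privacy based on an eavesdropper having few channels does not extend, asymptotically, from the entries to the column space.

The constant $80r$ is not sharp, and the result gives no numerical guarantee for small networks. The bound (4) is intended for $m=o(\log n)$. The exact threshold constant, temporal factors that depend on $U$, and a polynomial-time algorithm are not addressed here.

## Appendix

### A. Notation and a coarse estimate

A pair $(U',\mu')$ is *$b$-bounded* if the rows of $U'$ and the support of $\mu'$ lie in the ball of radius $b$. A *change of basis* replaces it by $(U'G^{-1},G_*\mu')$, where $G_*\mu'$ is the image of $\mu'$ under an invertible $G$. This preserves the moments and the column space.

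For a multilinear polynomial $P(z_1,\dots,z_m)$, let $|P|$ be the sum of the absolute values of its coefficients. Write $\bar P(v)=P(F(Uv))$, with $F$ applied entrywise. By the definition of $\eta$,

$$\Big|\int\bar P\,d\mu-\int P(F(U'v))\,d\mu'\Big|\le\eta|P|.\tag{7}$$

We use the Remez inequality of Brudnyi and Ganzburg [13]. If $\mathcal K\subset\mathbb R^q$ is a convex body, $E\subset\mathcal K$ has positive measure, and $f$ is a real polynomial of degree at most $j$, then

$$\sup_{\mathcal K}|f|\le\big(4q\operatorname{vol}\mathcal K/\operatorname{vol}E\big)^j\sup_E|f|.\tag{8}$$

We also use that a polynomial of degree $j$ in a fixed number of variables, bounded by one on a fixed cube, has coefficients at most $C^j$. Applied to $(a,b)\mapsto f(ax+by)$, this gives, for symmetric $\mathcal K$,

$$|f(x+\mathrm iy)|\le C^j\sup_{\mathcal K}|f|\qquad(x,y\in2\mathcal K),\tag{9}$$

with $C$ independent of $q$. Complex polynomials are handled through their real and imaginary parts.

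By Hoeffding's inequality, any given $q$ rows satisfy $\sum u_iu_i^T\succeq cqI$ with probability at least $1-Ce^{-cq}$.

**Lemma 1.** *Suppose $m$ is large, $U^TU\succeq cmI$, $\mu$ is admissible, $(U',\mu')\in\mathcal S_f$, and $\eta\le5^{-m}$. After a change of basis, $(U',\mu')$ is $R_0$-bounded for a constant $R_0\ge\max(1,\alpha)$, and $\max_i|u_i'-u_i|\le Cm^{-1/4}$.*

*Proof:* Draw $v\sim\mu$ and conditionally independent bits $b_i$ with means $F(u_i\cdot v)$. Draw $(v',b')$ likewise from the other model. By inclusion–exclusion, the laws of $b$ and $b'$ are within $4^m\eta$ in total variation. Couple them so that $\mathbb P(b\ne b')\le(4/5)^m$.

Put $e=b-F(Uv)$ and $e'=b'-F(U'v')$. Since $F'\ge c$ on bounded intervals,

$$c|Uv-U'v'|^2\le\langle Uv-U'v',\,b-b'-e+e'\rangle.$$

The vectors $[U\ U']^Te$ and $[U\ U']^Te'$ have expected norm at most $C\sqrt m$. Hence $\mathbb E|Uv-U'v'|^2\le C\sqrt m$.

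The matrix $G=(U^TU)^{-1}U^TU'$ is bounded and satisfies $\mathbb E|v-Gv'|^2\le Cm^{-1/2}$. By (2), its inverse is also bounded. After changing basis by $G$, we have $\mathbb E|v-v'|\le Cm^{-1/4}$.

Fix $i$. The map $w\mapsto m^{-1}\sum_{j\ne i}u_jF(u_j\cdot w)$ is strongly monotone on $\{|w|\le\alpha\}$. Let $\hat v(b)$ be a point of this ball whose image is nearest to $m^{-1}\sum_{j\ne i}u_jb_j$. Then $\mathbb E|\hat v(b)-v|\le Cm^{-1/2}$. Since $\hat v$ does not use the $i$th bit,

$$\mathbb E[F(u_i\cdot v)\hat v(b)-F(u_i'\cdot v')\hat v(b')]=\mathbb E[b_i\hat v(b)-b_i'\hat v(b')]=O((4/5)^m).$$

Replacing $\hat v(b)$, $\hat v(b')$, and $v'$ by $v$ gives

$$\big|\mathbb E[(F(u_i\cdot v)-F(u_i'\cdot v))v]\big|\le Cm^{-1/4}.$$

The inner product of this expectation with $u_i-u_i'$ is at least $c\lambda|u_i-u_i'|^2$. ∎

### B. Supporting lemmas for the proof of Theorem 2

Fix $\gamma=1/(r+3)$. For a sufficiently large integer $\ell$, called the *scale*, set

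$$D=2^{\ell+1},\quad k=r(8\ell+2),\quad R=\sqrt{D/k},\quad H=e^{Dk^{1-\gamma}},\quad\tau=D^{-D/3}.$$

For every fixed $C$, we have $k^{CD}\le H$ for large $\ell$, and $H^C=\tau^{-o(1)}$. We write $X\lesssim X'$ for $|X|\le H^CX'$.

Let $\mathbb B$ be the real ball of radius $4R_0$. For an entire function $f$, let $\|f\|$ be its supremum on the complex polydisc $\max_a|v_a|\le R$. Since $|F(\theta)|+|F'(\theta)|\le Ce^{|\theta|^2}$, a product of $O(k)$ factors $F(u_i\cdot v)$ or $F'(u_i\cdot v)$ has norm at most $C^D$. By the Schwarz lemma,

$$f\text{ vanishes to order }D\text{ at }0\quad\Longrightarrow\quad\sup_{\mathbb B}|f|\le\tau\|f\|.\tag{10}$$

Put $x=v/R$. Let $\Pi$ be the span of the monomials $x^\beta$ with $0\le\beta_a<D$ for all $a$, with the Euclidean norm $|\cdot|_2$ of the coefficients. Let $\Pi^\circ$ be the span of those with $2\ell\le\beta_a<D$ for all $a$. Write $[f]\in\Pi$ for the truncated Taylor series of $f$. Parseval's identity gives $|[f]|_2\le\|f\|$.

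A *block* is a set of $k$ sensors. For a block with loadings $X$, let $T(X)$ be the linear map $P\mapsto[P(F(Xv))]$ on multilinear polynomials in its variables. Its matrix entries are polynomials in $X$ of degree at most $rD$. Its Euclidean operator norm is at most $C^D$ when the rows of $X$ lie in the unit ball.

**Lemma 2.** *There are real $k\times r$ matrices $X_0,X_1$ with rows in the unit ball, and linear maps $B(h)$ on $\Pi^\circ$ for $h\in\mathbb C\setminus\{0\}$, such that:*

1. *$B(h)$ has operator norm at most $k^{CD}$ when $|h|=1$;*
2. *$T(X_0+hX_1)B(h)$ is a polynomial in $h$ whose value at $0$ is the inclusion $\Pi^\circ\to\Pi$.*

*Proof:* First consider one coordinate $v$, using $8\ell+2$ sensors. Give a pair of sensors the loadings $u+h$ and $u$. The statistic $(z'-z)/h$ has mean

$$\frac{F((u+h)v)-F(uv)}h.$$

Its Taylor coefficients are polynomials in $h$, and at $h=0$ it equals $vF'(uv)$. Two pairs, based at $u$ and $-u$, give the product $F'(0)^2v^2e^{-u^2v^2}$.

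Let $D_0=D/2$. For each $0\le j<\ell$, use four pairs based at $a_j,-a_j,0,0$, where $a_j^2=2^j/D_0$. Select either the first two pairs or the last two. One further pair, based at $0$, supplies an optional factor $F'(0)v$. Multiplying and dividing by a constant that exceeds one for large $\ell$, we obtain at $h=0$ all the functions

$$x^{2\ell+b}e^{-2ix^2/k},\qquad0\le i<D_0,\quad b\in\{0,1\}.$$

Let $\Lambda_i$ be the Lagrange polynomials for the nodes $0,\dots,D_0-1$. They are bounded by $C^D$ on the circle of radius $D_0$. Cauchy's estimate gives $|\Lambda_i^{(j)}(0)|\le C^D$ for $j<D_0$. Since $\sum_ii^q\Lambda_i(t)=t^q$ for $q<D_0$,

$$\sum_i(-k/2)^j\Lambda_i^{(j)}(0)\,e^{-2ix^2/k}=x^{2j}+O(x^D).$$

Thus every $x^j$ with $2\ell\le j<D$ is obtained modulo $x^D$, with coefficients at most $k^{CD}$ on $|h|=1$. Repeat the construction on each coordinate axis with disjoint sensors, and take products. ∎

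A *pool* consists of two disjoint blocks.

**Lemma 3.** *With probability at least $1-2k^{-2}$, a given pool has the following property. There is a subspace $\mathcal W\subset\Pi$ of codimension at most $CD^rk^{2\gamma-2}\log^2k$ such that every $f\in\mathcal W$ equals $[\bar P]$ for a multilinear $P$ on the pool with $|P|\le H^4|f|_2$.*

*Proof:* Fix a subspace $E\subset\Pi^\circ$ of dimension $e\ge1$, with orthonormal basis matrix $Q$. By Lemma 2 and the maximum principle, there is $h$ with $|h|=1$ such that

$$g(X)=\det\big(Q^TT(X)B(h)Q\big)$$

satisfies $|g(X_0+hX_1)|\ge1$. This polynomial has degree at most $erD$. Apply (9) and (8) on the product of $k$ unit balls. For random loadings $X$, they give $|g(X)|\ge k^{-CDe}$ with probability at least $1-k^{-2}$.

By the bound on $B(h)$, the product of the $e$ singular values of $T(X)^T|_E$ is then at least $k^{-CDe}$. Each is at most $C^D$. Hence at most $\kappa e$ of them are below $1/H$, where $\kappa=Ck^{\gamma-1}\log k$.

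Let $T_1,T_2$ belong to the two blocks. Apply this bound to $T_1$ and $\Pi^\circ$, and let $E_1$ be the span of the singular vectors with values below $1/H$. Apply it again to the independent matrix $T_2$ and $E_1$, obtaining $E_2\subset E_1$ with $\dim E_2\le\kappa^2D^r$.

Write $f\in\Pi^\circ\cap E_2^\perp$ as $f_0+f_1$, with $f_0\perp E_1$ and $f_1\in E_1$. Then

$$|T_1^Tf|_2\ge|f_0|_2/H,\qquad|T_2^Tf|_2\ge|f_1|_2/H-C^D|f_0|_2.$$

So $[T_1\ T_2]$ has at least $\dim\Pi^\circ-\kappa^2D^r$ singular values of size at least $H^{-3}$. Let $\mathcal W$ be the span of the corresponding left singular vectors. Since $\Pi^\circ$ has codimension at most $2\ell rD^{r-1}$, the claim follows. ∎

**Lemma 4.** *Suppose five pools have the property in Lemma 3. Let $\mathcal F$ consist of at most $11kr$ entire functions, real on $\mathbb R^r$, with $\|f\|\lesssim1$. There is a real polynomial $A$ with $\|A\|\le H$ such that:*

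1. *for every $f\in\mathcal F$ and each pool, some multilinear $P$ on that pool has $|P|\lesssim1$ and $\bar P-Af\lesssim\tau$ on $\mathbb B$;*
2. *$|A|\ge H^{-C}$ on $\mathbb B$ outside a set of volume $D^{-3r-4}$.*

We call $A$ a *multiplier* for $\mathcal F$.

*Proof:* Seek $A$ of degree less than $d=\lceil Dk^{-\gamma}\rceil$ in each variable. Requiring $[Af]\in\mathcal W$ for all $f$ and all five pools imposes at most $CD^rk^{2\gamma-1}\log^2k$ linear conditions. This is less than $d^r$, because $(r+2)\gamma<1$. Choose a solution with $|A|_2=1$. Lemma 3 and (10) give the first claim.

As a polynomial in $v$, $A$ has a coefficient of size at least $D^{-Cd}$. Hence $\sup_{\mathbb B}|A|\ge D^{-Cd}$. By (8), $|A|\ge D^{-C'd}$ outside a set of the stated volume. Finally, $D^d\le H^C$. ∎

### C. Refinement at one scale

**Lemma 5.** *There is a constant $C_1$ with the following property. Fix an admissible $\mu$ and a large scale $\ell$ with $10k\le m$. With probability at least $1-C\ell^{-2}$, the following holds for every $2R_0$-bounded $(U',\mu')$. If*

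$$\eta\le H^{-C_1},\qquad\max_{i\le10k}|u_i'-u_i|\le H^{-C_1},$$

*then, after a change of basis by a matrix within $1/H$ of the identity,*

$$|u_i'-u_i|\le H^{C_1}(\eta+\tau)\qquad\text{for all }i\le\min(m,D^2).$$

*Proof:* Discard the rows beyond $D^2$. Divide the first $10k$ sensors into five pools. Except with probability $C\ell^{-2}$, all five satisfy Lemma 3 and $\sum_{i\le10k}u_iu_i^T\succeq ckI$. Assume this.

*Step 1: Relations.* Everything in this step depends on $U$ only.

A *quotient* for a function $f$ is a pair of multilinear polynomials $(P_f,Q_f)$, together with a multiplier $A_f$, such that

$$|P_f|,|Q_f|\lesssim1,\qquad\bar P_f-A_ff\lesssim\tau,\qquad\bar Q_f-A_f\lesssim\tau\quad\text{on }\mathbb B.$$

If $\|f\|\lesssim1$, Lemma 4 applied to $\{1,f\}$ provides a quotient on any pool. A constant $a$ has the trivial quotient $(a,1)$, and $F(u_i\cdot v)$ has the trivial quotient $(z_i,1)$. Both have multiplier one.

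Choose quotients for $v_1,\dots,v_r$ on pool 1 with a common multiplier and denominator. Linear combinations give quotients for $\theta_i=u_i\cdot v$.

Write $F(\theta)=\sum_lc_l\theta^l$, and put $h_j(\theta)=\sum_{l=j}^Dc_l\theta^{l-j}$. Cauchy's estimates give $\|h_j(\theta_i)\|\lesssim1$. They also give $F-h_0\lesssim\tau$ and $F'-h_0'\lesssim\tau$ on $[-4R_0,4R_0]$.

For each $i\le10k$, choose quotients for $h_0(\theta_i),\dots,h_{D-1}(\theta_i)$ alternately on pools 2 and 3. Start with a pool that does not contain sensor $i$. Consider the identities

$$F(\theta_i)\approx h_0(\theta_i)\cdot1,\qquad h_j(\theta_i)=c_j+\theta_ih_{j+1}(\theta_i)\quad(0\le j<D).\tag{11}$$

Each has the form $f=a+gh$ up to an error $\lesssim\tau$, with $a$ constant and the three quotients on disjoint sensors. Associate with it the multilinear polynomial

$$\Psi=P_fQ_gQ_h-aQ_fQ_gQ_h-Q_fP_gP_h.$$

Then $|\Psi|\lesssim1$ and $\bar\Psi\lesssim\tau$ on $\mathbb B$. At least two pools contain no variable of $\Psi$.

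For each $\Psi$, choose a multiplier $A_\Psi$ for the family

$$1,\qquad\overline{\partial\Psi/\partial z_j}\;F'(\theta_j)\,v_a\quad(j\le10k,\ a\le r).\tag{12}$$

For each remaining row $i>10k$, choose a multiplier $A_i$ for the family

$$1,\quad v_a,\quad v_av_b,\quad v_aF(\theta_i)\qquad(a,b\le r).\tag{13}$$

There are at most $2D^2$ multipliers in all. They all have modulus at least $H^{-C}$ on a set $\mathcal G\subset\mathbb B$ with $\operatorname{vol}(\mathbb B\setminus\mathcal G)\le2D^{-3r-2}$.

*Step 2: Avoiding the exceptional set.* Steps 3–5 prove the conclusion deterministically whenever

$$\int_{\mathcal G}vv^T\,d\mu\succeq\tfrac\lambda2I.\tag{14}$$

They allow both models to be $3R_0$-bounded. We first explain why this suffices.

Let $W=I+D^{-3}\Gamma$, where $\Gamma$ is independent of $U$ and has independent entries uniform on $[-1,1]$. If $|v|^2\ge\lambda/8$, then $Wv$ has density at most $CD^{3r}$. Therefore

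$$\mathbb E_W\,\mu\{v:|v|^2\ge\lambda/8,\ Wv\notin\mathcal G\}\le CD^{-2}.$$

By Markov's inequality, $W_*\mu$ satisfies (14) except with probability $CD^{-2}$. The conclusion then holds for the true model $(U,W_*\mu)$. Changing basis in both models gives it for $(UW,\mu)$, after an adjustment of constants.

There are at most $D^2$ rows, so the laws of $UW$ and $U$ differ by at most $C/D$ in total variation. Thus the conclusion holds for $(U,\mu)$ with the stated probability. From now on, assume (14).

*Step 3: The product rule.* On the first $10k$ rows, project the columns of $U'$ onto those of $U$, and change basis by the resulting coefficient matrix. It is within $CH^{-C_1}$ of the identity. On these rows we then have

$$U'=U+\Delta,\qquad U^T\Delta=0,\qquad\rho:=\max_{i\le10k}|\Delta_i|\le CH^{-C_1}.$$

Both measures are supported in $\mathbb B$. For a multilinear $P$ on these rows, define

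$$\delta P(v)=\sum_j\overline{\partial P/\partial z_j}\;F'(\theta_j)\,\Delta_j\cdot v.$$

Taylor's theorem gives, on $\mathbb B$,

$$P(F(U'v))=\bar P+\delta P+O(k^2\rho^2|P|).\tag{15}$$

Fix $\Psi$ and write $A=A_\Psi$. The function $\delta\Psi$ is a linear combination of (12) with coefficients at most $\rho$. On the two unused pools, Lemma 4 therefore gives $P_1$ and $P_2$, respectively, with

$$|P_b|\lesssim\rho,\qquad\bar P_b-A\,\delta\Psi\lesssim\rho\tau.$$

On the second pool it also gives $Q$ with $|Q|\lesssim1$ and $\bar Q-A\lesssim\tau$.

The product $Z=\Psi P_1Q$ is multilinear and satisfies

$$|Z|\lesssim\rho,\qquad\bar Z\lesssim\rho\tau,\qquad\delta Z-(A\,\delta\Psi)^2\lesssim\rho^2\tau.$$

By (7) and (15),

$$\int(A\,\delta\Psi)^2\,d\mu'\lesssim\mathcal E:=\rho(\eta+\tau+\rho^2).$$

Applying (7) and (15) to $P_1P_2$ shows that replacing $\mu'$ by $\mu$ changes this integral by $\lesssim\rho^2(\eta+\tau+\rho)\le\mathcal E$. Since $|A|\ge H^{-C}$ on $\mathcal G$, we obtain $\int_{\mathcal G}(\delta\Psi)^2d\mu\lesssim\mathcal E$.

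For a function with a chosen quotient, define on $\mathcal G$

$$\delta f=(\delta P_f-f\,\delta Q_f)/A_f.$$

Then $\delta f\lesssim\rho$. Expanding $\delta\Psi$ by the product rule and using $f-a-gh\lesssim\tau$ gives

$$\delta\Psi-A_fA_gA_h(\delta f-g\,\delta h-h\,\delta g)\lesssim\rho\tau.$$

Consequently, every identity in (11) satisfies

$$\int_{\mathcal G}(\delta f-g\,\delta h-h\,\delta g)^2\,d\mu\lesssim\mathcal E.\tag{16}$$

*Step 4: The first $10k$ rows.* Write $\delta v=(\delta v_1,\dots,\delta v_r)$. By construction, $\delta\theta_i=u_i\cdot\delta v$. Fix $i\le10k$ and put

$$e_j=\delta\big(h_j(\theta_i)\big)-h_j'(\theta_i)\,\delta\theta_i.$$

We have $e_D=0$ and $h_j'=h_{j+1}+\theta h_{j+1}'$. By (16), $e_j-\theta_ie_{j+1}$ has norm $\lesssim\sqrt{\mathcal E}$ in $L^2(\mathcal G,\mu)$. Iterating loses at most $D(4R_0)^D\le H$, so $e_0$ satisfies a bound of the same form.

The trivial quotient gives $\delta(F(\theta_i))=F'(\theta_i)\Delta_i\cdot v$. Use (16) for the first identity in (11), together with $F'-h_0'\lesssim\tau$ and $F'\ge c$. This yields

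$$\int_{\mathcal G}(\Delta_i\cdot v-u_i\cdot\delta v)^2\,d\mu\lesssim\mathcal E.$$

Sum over $i\le10k$. Since $U^T\Delta=0$, we have $|\Delta v-U\delta v|\ge|\Delta v|$. By (14),

$$\rho^2\le H^C\rho(\eta+\tau+\rho^2).$$

The exponent $C$ does not depend on $C_1$. For $C_1$ large, the last term is absorbed, and $\rho\lesssim\eta+\tau$.

*Step 5: The remaining rows.* Fix $i>10k$ and write $A=A_i$. For each $f$ in (13), a product of polynomials on two pools has mean $A^2f$ up to an error $\lesssim\tau$. By (7) and Step 4,

$$\int A^2f\,d(\mu-\mu')\lesssim\eta+\tau.\tag{17}$$

Multiplying the polynomial for $f=v_a$ by $z_i$ gives, in the same way,

$$\int A^2v_aF(u_i\cdot v)\,d\mu-\int A^2v_aF(u_i'\cdot v)\,d\mu'\lesssim\eta+\tau.$$

Subtract (17) for $f=v_aF(\theta_i)$, and take the inner product with $u_i-u_i'$. Since $F'\ge c$ on bounded intervals,

$$\int A^2\big((u_i-u_i')\cdot v\big)^2d\mu'\lesssim|u_i-u_i'|(\eta+\tau).$$

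By (14) and (17) for $f=v_av_b$, we have $\int A^2vv^Td\mu'\succeq H^{-C}I$ when $C_1$ is large. Hence $|u_i-u_i'|\lesssim\eta+\tau$. ∎

### D. Proof of Theorem 2

We may assume $\eta\le5^{-m}$, since (5) is otherwise trivial. Subscripts now indicate the scale.

Choose a large constant $\ell_0=\ell_0(\epsilon)$, and let $\ell_1$ be the largest scale with $10k_{\ell_1}\le m$. For large $m$, with probability at least $1-\epsilon/2$, we have $U^TU\succeq cmI$ and Lemma 5 holds at every scale from $\ell_0$ to $\ell_1$. Also $\eta<\tau_{\ell_0}$, and Lemma 1 supplies the hypothesis of Lemma 5 at scale $\ell_0$.

Suppose this hypothesis holds at a scale $\ell<\ell_1$ with $\eta<\tau_\ell$. Lemma 5 bounds the error in the first $\min(m,D_\ell^2)\ge10k_{\ell+1}$ rows by

$$2H_\ell^{C_1}\tau_\ell\le H_{\ell+1}^{-C_1}.$$

So the hypothesis holds at scale $\ell+1$. Since $\sum_{\ell\ge\ell_0}H_\ell^{-1}$ is small, the changes of basis keep the competing model $2R_0$-bounded.

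Continue until $\tau_\ell\le\eta$ or $\ell=\ell_1$, and apply Lemma 5 once more. In either case $D_\ell^2\ge m$, so all rows are covered. Since $U^TU\succeq cmI$,

$$\operatorname{dist}(\operatorname{col}U',S^*)\le CH_\ell^{C_1}(\eta+\tau_\ell).$$

If $\tau_\ell\le\eta<\tau_{\ell-1}$, the right side is at most $\eta^{1-\epsilon}$, because $H_\ell^{C_1}=\tau_{\ell-1}^{-o(1)}$. Otherwise $\ell=\ell_1$ and $\eta<\tau_\ell$, and it is at most $e^{-2D_{\ell_1}}$. Finally, $\ell_1\ge m/(80r)-5/4$, so $2D_{\ell_1}\ge2^{m/(80r)}$. ∎

### E. Proof of Theorems 1 and 4

Let $\mu$ be the empirical measure of the rows of $V$, and take $p=1$ for Theorem 1. Without errors, $\hat M_I$ is an average of independent variables in $[0,p^{-m}]$, with mean $M_I(U,\mu)$. The errors affect at most $ms$ columns. Hoeffding's inequality and a union bound give

$$\max_I|\hat M_I-M_I(U,\mu)|\le p^{-m}\big(\sqrt{m/n}+ms/n\big)$$

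with probability at least $1-2^{m+1}e^{-2m}$. Since $(U,\mu)$ is feasible in (3), the moments of $(\hat U,\hat\mu)$ differ from the true ones by at most twice this bound. Theorem 2 gives (4).

The lower bounds in Theorem 4 follow from Theorem 3, because an estimator with complete data can simulate the losses. ∎

### F. Proof of Theorem 3

Let $J=K^m$. Let $\pi_y(Uv)$ be the probability that a column with factor $v$ receives the label vector $y\in[K]^m$. Let $\mu_0$ be uniform on $\{|v|\le\alpha\}$, and let $\mathcal P_d\subset L^2(\mu_0)$ be the polynomials of degree at most $d$. Define

$$\mathcal T_Uf=\Big(\int f(v)\,\pi_y(Uv)\,d\mu_0(v)\Big)_y\in\mathbb R^J.$$

**Lemma 6.** *There is $d=J^{O(1)}$, with $d\ge J$, such that with probability tending to one as $m\to\infty$, the map $\mathcal T_U:\mathcal P_d\to\mathbb R^J$ has a right inverse $\mathcal R_U$ of norm at most $2d^{d/4}$.*

*Proof:* Let $a_i$ be the first coordinate of $u_i$, and restrict to $v=te_1$. The label probabilities of sensor $i$ span the same space as

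$$g_{i0}=1,\qquad g_{il}(t)=\Phi\big(-\operatorname{sgn}(a_i)(a_it-\omega_l)\big)\quad(1\le l<K).$$

For $w\in\{0,\dots,K-1\}^m$, put $g_w=\prod_ig_{iw_i}$. The matrix relating $(g_w)$ to $(\pi_y)$ and its inverse have norm at most $C^m$. Set

$$X_w=\sum_{w_i\ne0}a_i^2,\qquad Z_w=\sum_{w_i\ne0}a_i\omega_{w_i},\qquad q_w(t)=-\tfrac12X_wt^2+Z_wt.$$

Except with probability $C/J$, all distinct $w,w'$ satisfy the following: $|X_w-X_{w'}|\ge J^{-6}$ if their supports differ, and $|Z_w-Z_{w'}|\ge J^{-6}$ otherwise. Indeed, conditioning on all but one $a_i$ bounds each failure probability by $CJ^{-3}$.

On this event, for $t\ge J^{10}$, the derivatives $q_w'(t)$ have a fixed order and gaps of at least $J^{-6}$. Gaussian tail bounds also give

$$\log g_w(t)=q_w(t)+O(m\log t).$$

Number the functions in increasing order of $q_w'$, and let $t_j=jJ^{10}$ for $1\le j\le J$. Sorting by adjacent transpositions shows that every nonidentity permutation $\sigma$ satisfies

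$$\sum_jq_j(t_j)-\sum_jq_{\sigma(j)}(t_j)\ge J^4.$$

This gap dominates both $\log J!$ and the total error $O(Jm\log J)$. The diagonal term therefore dominates $\det(g_i(t_j))$, which is at least $\exp(-J^C)$. Since the entries are at most one, the least singular value obeys a bound of the same form.

Thus, for every unit vector $b\in\mathbb R^J$, the function $h=\sum_yb_y\pi_y(Uv)$ has modulus at least $\exp(-J^C)$ somewhere on $\{|v|\le J^{11}\}$.

On $\mathbb C^r$ we have $|h(v)|\le C^me^{Cm|v|^2}$. Take $d=J^{C'}$ with $C'$ a large integer, and let $h_d$ be the Taylor polynomial of degree $d$. Cauchy's estimate at radius $\sqrt{d/m}$ gives $|h-h_d|\le d^{-d/3}$ on $\{|v|\le J^{11}\}$.

Now $|h_d|\le2\|h_d\|_{L^2(\mu_0)}$ on a set of $\mu_0$-measure at least $3/4$. By (8),

$$\|h_d\|_{L^2(\mu_0)}\ge\tfrac12e^{-J^C}(CJ^{11r})^{-d}\ge d^{-d/4}.$$

The projection of $h$ onto $\mathcal P_d$ is $\mathcal T_U^Tb$. Its norm is therefore at least $d^{-d/4}/2$, which proves the lemma. ∎

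*Proof of Theorem 3:* Let $U_0$ be obtained by rounding the entries of $U$ to a grid of width $\xi$. We first record a consequence of rounding.

Suppose an $r$-dimensional estimate $\hat S$ depends on $U$ only through $U_0$. Choose a unit vector $w\perp\hat S$. If $\operatorname{dist}(\hat S,S^*)\le t$, then $|w^TUe_1|\le t\sqrt m$. Some coordinate of $w$ has modulus at least $m^{-1/2}$, so this inequality holds on at most a fraction $2mt/\xi$ of each grid cube. The density of $U$ and the total volume of the relevant cubes are both at most $C^m$. Hence

$$\mathbb P\big(\operatorname{dist}(\hat S,S^*)\le C_2^{-m}\xi\big)=o(1)\tag{18}$$

for a large constant $C_2$. An estimate of any other dimension has distance one. It remains to show that replacing $U$ by $U_0$ changes the law of the data by $o(1)$ in total variation.

For the second bound in (6), fix any admissible $V$ and take $\xi=1/(m\sqrt n)$. The Kullback–Leibler divergence between the two unquantized Gaussian models is at most $Cmn\xi^2=o(1)$, as required.

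For the first bound, take $\xi=d^{-d}$. Independently of $U$, draw $f$ uniformly from the ball of radius $b=C_3^{-d}$ in the mean-zero subspace of $\mathcal P_d$. By (8), a large $C_3$ ensures $|f|\le1/2$ on the support of $\mu_0$. Draw the rows of $V$ independently from $(1+f)\mu_0$. This measure has second moment at least $\frac{\alpha^2}{2(r+2)}I\succeq2\lambda I$. So $V$ is admissible with probability tending to one as $n\to\infty$, uniformly in $f$.

For $U$ as in Lemma 6, define

$$f'=f+\mathcal R_U(\mathcal T_{U_0}-\mathcal T_U)(1+f).$$

Then $\mathcal T_U(1+f')=\mathcal T_{U_0}(1+f)$, so the two column laws agree exactly. Since $\sum_y\pi_y=1$, the function $f'$ has mean zero.

The operator $\mathcal T_{U_0}-\mathcal T_U$ has norm at most $Cm\xi$. Hence the affine map $f\mapsto f'$ takes the ball to an ellipsoid lying between the centered balls of radii $b\pm Cmd^{-3d/4}$. The dimension is at most $(d+1)^r$, so the laws of $f'$ and $f$ differ by $o(1)$ in total variation. The data laws under $U$ and $U_0$ therefore differ by $o(1)$, uniformly in $n$.

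By (18), the error exceeds $C_2^{-m}d^{-d}\ge\exp(-C^m)$ with probability tending to one. Since $V$ was drawn independently of $U$, averaging gives a fixed admissible $V$ with the required property. Using the construction that gives the larger of the two bounds proves (6). ∎
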